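# Lower Bounds for Hessenberg Shifted QR with Backward Stable Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, one well-chosen shifted QR step decouples any Hessenberg matrix. We ask how many steps the *best possible* shifts need when each step is only guaranteed to be normwise backward stable. For every small $\delta$ and every $b$, we construct a Hessenberg matrix of order at most $b^2/\delta$, and a degree one QR step with backward error $2^{-b}$, for which every sequence of shifts needs $\Omega(\log^2(1/\delta))$ steps to make any subdiagonal entry $\delta$-small.

For shifts confined to a fixed disk around the spectrum we obtain a linear bound: on an $n\times n$ weighted cyclic shift, errors of size $2^{-n/4}$ keep all subdiagonal entries at least $1/n$ for $n/40$ steps. In both results the errors are worst-case, and the matrix is not regularized beforehand.

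## 1 Introduction

The convergence theory of Hessenberg shifted QR is mostly about *finding* good shifts. Their existence is taken for granted, since in exact arithmetic a step shifted by an eigenvalue decouples the matrix at once. Banks, Garza-Vargas and Srivastava gave a strategy that decouples in $O(\log(1/\delta))$ iterations when the eigenvector condition number $\kappa_V$ is bounded [BGS21]. They carried it to finite arithmetic in [BGS22], with a precision that grows with $\kappa_V$ and with the inverse of the minimum eigenvalue gap. In this paper we ask whether, in finite arithmetic and with no control on $\kappa_V$, good shifts exist at all.

We use the notion of stability on which the analysis of QR steps in [BGS22, Section 3.1] rests. It is shown there that the Givens implementation satisfies it with $u$ equal to $32n^{3/2}$ times the unit roundoff.

**Definition 1.1** (Stable QR Step). A *$u$-stable QR step* is a map assigning to each Hessenberg $X$ and each $s\in\mathbb C$ a Hessenberg $\widehat X$ such that, for some unitary $Q$ and upper triangular $R$,
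$$\|\widehat X-Q^*XQ\|\le u\|X-s\|,\qquad \|X-s-QR\|\le u\|X-s\|.\tag{1}$$

Call $X$ *$\delta$-decoupled* if $|X(j+1,j)|\le\delta\|X\|$ for some $j$. Our question is the following.

> Given $H$ and a $u$-stable QR step, how long is the shortest sequence of shifts leading from $H$ to a $\delta$-decoupled matrix?

A lower bound on this length applies to every shifting strategy, including those that are randomized, know the exact eigenvalues, or take trial steps for free. Proving one raises two issues.

1. *Every shift must be answered.* An eigenvalue must be made useless as a shift by a tiny error. A shift far from the spectrum gives a forward stable step, which no tiny error can alter, so such steps must be harmless on their own.
2. *Every subdiagonal entry must be controlled.* Decoupling anywhere in the matrix counts as success.

### 1.1 Results and Organization

**(i) Shifts Near the Spectrum.** Our first result, proved in Section 3, covers all shifts in a disk that contains the eigenvalues with room to spare.

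**Theorem 1.2.** *For every even $n\ge40$ there is an $n\times n$ Hessenberg matrix $H$ with*
$$\|H\|=1,\qquad \operatorname{Spec}H\subset\{|z|\le0.27\},\qquad \operatorname{gap}(H)\ge1/n,\qquad\kappa_V(H)\le2^{n+2},$$
*and a $2^{-n/4}$-stable QR step, with the following property. After any $k\le n/40$ steps from $H$ with shifts of modulus at most $1/2$, every subdiagonal entry has modulus at least $1/n$.*

**Remark 1.3** (Sharpness of the Precision). Let $H=VDV^{-1}$ with $\|V^{-1}\|=1$ and $\|V\|=\kappa_V$. Since $\|e_n^*V\|\ge1$, some eigenvector has $|v(n)|\ge\|v\|/(\sqrt n\kappa_V)$. If $s$ is its eigenvalue, (1) gives $|R_{nn}|\le\sqrt n\kappa_Vu\|H-s\|$ and $\|\widehat H-s-RQ\|\le2u\|H-s\|$. Hence $|\widehat H(n,n-1)|\le6\sqrt n\kappa_Vu\|H\|$. On the matrix of Theorem 1.2, one step therefore suffices with $n+O(\log(n/\delta))$ bits, while with $n/4$ bits shifts in the disk can fail for $n/40$ steps. For these shifts, $\log\kappa_V$ is the right order of precision.

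**(ii) Arbitrary Shifts.** Our main result places no restriction on the shifts.

**Theorem 1.4.** *There are absolute constants $c,\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0)$ and every integer $b\ge1$. There is a Hessenberg matrix $H$ of order $n\le b^2/\delta$, and a $2^{-b}$-stable QR step, for which no sequence of at most $c\log^2(1/\delta)$ complex shifts leads from $H$ to a $\delta$-decoupled matrix.*

Taking $b=\lceil1/\delta\rceil$ gives matrices that need $\Omega(\log^2(n/\delta))$ steps even with $n^{1/3}$ bits. So for no strategy does Definition 1.1 imply a bound of $O(\log(n/\delta))$ steps on all Hessenberg matrices. Throughout, we count degree one steps, from which [BGS22] composes its higher degree steps.

The proof has three parts. Section 4 studies a model iteration in which a small shift merely appends a row to the matrix. Section 5 builds a fixed matrix $H$ that contains an approximate copy of the model for every sequence of shifts. Section 6 absorbs the approximation into errors in the first row.

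**Remark 1.5** (The Error Model). Apart from ignoring shifts of modulus above $10\cdot2^b$, the step in Theorem 1.4 is an exact QR step preceded by a change of at most $2^{-b}$ in the shift and in the first row. In Theorem 1.2 only the first row changes. These errors are chosen adversarially, and may fall on zero entries that a floating point code would leave alone. The theorems limit what follows from normwise backward stability. They do not assert that a particular program is slow.

### 1.2 Related Work

*Forward Instability.* Parlett and Le [PL93] linked forward instability of tridiagonal QR to premature deflation, and Watkins [Wat95] argued that it is often harmless. The dichotomy of [BGS22] carries a similar message when $\kappa_V$ and the gap are controlled. That a single step with a perfect shift can fail is well known, and Mastronardi and Van Dooren [MV18] give an implementation designed to avoid this. These works are the closest to ours. The new point here is that the failure can persist over many steps, whatever shifts are tried next.

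*Failure of Shifting Strategies.* Earlier negative results concern particular strategies [BS90, Day96, DH04] or continuous ones [LST13]. We know of no earlier lower bound valid for all strategies, and in exact arithmetic there can be none.

*Upper Bounds.* After a random perturbation of the input, [BGS22] needs polylogarithmic precision. Colbrook [Col26a] reaches logarithmic precision by spectral divide and conquer, also after a perturbation, and finds a regularizing perturbation deterministically in exact arithmetic in [Col26b]. Our theorems concern QR steps on the unperturbed input, so they are consistent with these results.

*Techniques.* Answering shifts one at a time follows the resisting oracles of [NY83]. The radii and the product estimate in Lemma 4.1 come from Newman's rational approximation of $|x|$ [New64]. The localized vectors in Lemma 5.2 are wave packet pseudomodes in the sense of [TC04]. The trace argument in Lemma 5.1 is a finite-dimensional relative of the Berger–Shaw inequality [BS73].

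### 1.3 Discussion

We have not optimized constants, and we do not prove that $\log^2(1/\delta)$ is the true worst case. It would be interesting to obtain Theorem 1.4 with $n$ polynomial in $b$ and $\log(1/\delta)$, or with componentwise rounding errors. Procedures that are not QR steps, such as aggressive early deflation, lie outside our bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the trace norm. The $e_j$ are coordinate columns, and most other vectors are rows. A Hessenberg matrix is *unreduced* if no subdiagonal entry vanishes.

**Lemma 2.1** (Subdiagonal Entries as Distances). *Let $X=U^*AU$ be unreduced Hessenberg of order $n$, with $U$ unitary. Let $y_0$ be a nonzero multiple of the last row of $U^*$, and let $y_j=y_{j-1}(A-\sigma_j)$ for arbitrary scalars $\sigma_j$. Put $D_j=\operatorname{dist}(y_j,\operatorname{span}(y_0,\dots,y_{j-1}))$, with $D_0=\|y_0\|$. Then for $1\le j<n$, the vectors $y_0,\dots,y_{j-1}$ have the same span as the last $j$ rows of $U^*$, and*
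$$D_j/D_{j-1}=|X(n-j+1,n-j)|.$$

*Proof.* The row $y_jU$ is supported on the last $j+1$ coordinates. The first of these has modulus $\|y_0\|$ times that of the product of the bottom $j$ subdiagonal entries. ∎

This is a form of the variational formula for the potential in [BGS21].

### 2.1 QR Steps with Errors in the First Row

Let $H$ be unreduced Hessenberg of order $n>t$. The *run* with shifts $s_1,\dots,s_t$ and error rows $r_1,\dots,r_t$ is defined by $A_0=H$, $U_0=I$, $f_k=U_ke_1$ and
$$A_k=A_{k-1}+f_{k-1}r_k,\qquad U_{k-1}^*(A_k-s_k)U_{k-1}=Q_kR_k,\qquad U_k=U_{k-1}Q_k,$$
where $Q_kR_k$ is a QR decomposition with nonnegative diagonal. Its iterates are $H_k=U_k^*A_kU_k$. Thus $H_k$ comes from $H_{k-1}$ by adding a vector of norm $\|r_k\|$ to the first row and taking an exact QR step.

An *orbit* of the run is a sequence of rows with
$$x_0=e_n^*,\qquad x_k(A_k-s_k)=x_{k-1}.$$
We will construct runs by prescribing their orbits.

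**Lemma 2.2** (Runs and Orbits). *If the run has an orbit through step $k$, then:*

- *(a) $H_k$ is unreduced Hessenberg, and $x_k$ is a nonzero multiple of the last row of $U_k^*$.*
- *(b) The first $j$ columns of $U_k$ are supported on the first $j+k$ coordinates. For $k\ge1$, $f_k$ is the unit vector in the direction of $(A_k-s_k)f_{k-1}$.*
- *(c) $x_i(A_k-s_i)=x_{i-1}$ for all $1\le i\le k$.*

*Proof.* We use induction on $k$. The matrix $Q_kR_k$ is unreduced Hessenberg, so the first $n-1$ diagonal entries of $R_k$ are positive. The row $(x_kU_k)R_k=x_{k-1}U_{k-1}$ is a nonzero multiple of $e_n^*$. Hence so is $x_kU_k$, and $R_k$ is invertible. It follows that $Q_k$ and $H_k=R_kQ_k+s_k$ are unreduced Hessenberg, which gives (a) and (b).

By Lemma 2.1, $x_1,\dots,x_{k-1}$ lie in the span of the last $k-1$ rows of $U_{k-1}^*$. So they annihilate $f_{k-1}$, which gives (c). ∎

Our errors will depend on all previous shifts, whereas Definition 1.1 asks for a map. This costs nothing.

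**Lemma 2.3** (Removing Memory). *Let $\mathcal S\subset\mathbb C$. Suppose that each sequence $\sigma$ of at most $t$ shifts from $\mathcal S$ is assigned a Hessenberg matrix $H_\sigma$, with $H_\emptyset=H$, so that $H_{\sigma s}$ satisfies (1) for the input $(H_\sigma,s)$. Then there is a $u$-stable QR step under which every matrix reached from $H$ by at most $t$ shifts from $\mathcal S$ is one of the $H_\sigma$.*

*Proof.* If $X=H_\sigma$ for some $\sigma$ of length less than $t$, fix a shortest such $\sigma$ and map $(X,s)$ to $H_{\sigma s}$ for $s\in\mathcal S$. On all other inputs take an exact step. By induction, a matrix reached in $k\le t$ steps equals $H_\sigma$ for some $\sigma$ of length at most $k$. ∎

### 2.2 Reader Guide and Parameter Settings

Section 3 is independent of what follows it. In Sections 4–6 we fix integers $t,b\ge1$, put $u=2^{-b}$, and use these parameters.

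| Parameter | Meaning | Setting |
|---|---|---|
| $P$ | Bound on the total effect of large shifts | $\lceil200e^{3\sqrt t}\rceil$ |
| $\varepsilon$ | Bottom subdiagonal entries of $H$ | $P^{-6}$ |
| $L$ | Length of the ramps in $H$ | $P^{14}$ |
| $\lambda$ | Subdiagonal entry of an appended row | $L^{-5}$ |
| $\ell$ | Length of the constant stretches in $H$ | $bL^2$ |
| $\zeta$ | Truncation error | $(4/5)^\ell$ |
| $\Gamma$ | Unit of error growth | $2^{bL}$ |
| $\eta$ | Accuracy of the embedded model | $\Gamma^{-9t^2}$ |

We have $P\ge\max(200,t)$, so $L\ge200^{12}t^2$. Taking logarithms then gives
$$\Gamma\ge8\ell e^{L/2},\qquad\Gamma\ge(L^6/u)^t,\qquad6PL\zeta\le\eta,\qquad0.9^\ell\le\Gamma^{-4t}.\tag2$$

## 3 Shifts Near the Spectrum

*Proof of Theorem 1.2.* Let $n=2m$, and let $H$ be the weighted cyclic shift with
$$H(1,n)=1,\qquad H(j+1,j)=\begin{cases}1&j\le m,\\1/16&m<j<n.\end{cases}$$
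Put $r=16^{-(m-1)/n}\in[1/4,0.27]$. A diagonal matrix of condition number $r^{-(m+1)}\le2^{n+2}$ conjugates $H$ to $r$ times the cyclic permutation. This gives the stated bounds on the spectrum, the gap and $\kappa_V$.

*The run.* Let $|s_k|\le1/2$ for $k\le t=\lfloor m/20\rfloor$. Write $q[s_1,\dots,s_k]$ for the divided difference of a polynomial $q$, with the empty divided difference equal to zero. For $k\ge1$ define
$$x_k(j)=z^{j-1}[s_1,\dots,s_k]\quad(j\le m),\qquad x_k(j)=0\quad(j>m),\qquad c_k=z^m[s_1,\dots,s_k].$$
The identity $((z-s_k)q)[s_1,\dots,s_k]=q[s_1,\dots,s_{k-1}]$ yields
$$x_k(H-s_k)=x_{k-1}-c_ke_m^*,$$
where for $k=1$ the corner entry supplies $x_0=e_n^*$.

Let $p_i(z)=\prod_{j\le i}(z-s_j)$, and put
$$A_k=H+\sum_{i\le k}c_i\,p_{i-1}(H)e_1e_m^*.$$
For $i\le k$, the number $x_kp_{i-1}(H)e_1=p_{i-1}[s_1,\dots,s_k]$ is $1$ if $i=k$ and $0$ otherwise. Hence $x_k(A_k-s_k)=x_{k-1}$. Only column $m$ is perturbed, so Lemma 2.2(b) shows inductively that $f_{k-1}$ is parallel to $p_{k-1}(H)e_1$. The $A_k$ therefore form a run with orbit $(x_k)$.

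The number $c_k$ is a sum of $\binom m{k-1}$ monomials of degree $m-k+1$ in the shifts, and $\|p_{k-1}(H)\|\le(3/2)^{k-1}$. Thus
$$\sum_k\|r_k\|\le2^{-m}\sum_{j\le m/20}3^j\binom mj\le2^{-m}60^{m/20}\Big(\frac{21}{20}\Big)^m\le2^{-0.6m}.$$
Since $\|H_{k-1}-s_k\|\ge1/2$, each step satisfies (1) with $u=2^{-n/4}$.

*The subdiagonal.* If $S$ is the bilateral shift and $v$ is supported on $m$ consecutive coordinates, then
$$\|(S-\mu)v\|\ge\|v\|/m\qquad(\mu\in\mathbb C).\tag3$$
Indeed, solve for $v$ from one end if $|\mu|\le1$ and from the other end otherwise. Each entry of $v$ is then a combination of at most $m$ entries of $(S-\mu)v$, with coefficients of modulus at most one. On columns or rows supported on the first $m$ coordinates, $H$ acts as such a shift. There are three cases.

- If $j\le m-k$, an eigenvector of the leading $j\times j$ block of $H_k$ gives a unit $v$ with $\|(A_k-\mu)v\|\le|H_k(j+1,j)|$. By Lemma 2.2(b), $v$ is supported on the first $m$ coordinates. So (3) gives $|H_k(j+1,j)|\ge1/m-2^{-0.6m}\ge1/n$.
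- If $j\ge n-k$, a left eigenvector of the trailing block of order $n-j$ gives a row in $\operatorname{span}(x_1,\dots,x_k)$, and the same bound follows.
- If $m-k<j<n-k$, apply Lemma 2.1 to $x_k,\dots,x_1$ followed by $x_0A_k^i=16^{-i}e_{n-i}^*$ for $0\le i<m$. Each of the latter rows is orthogonal to all its predecessors, so $|H_k(j+1,j)|=1/16$.

Lemma 2.3 completes the proof. ∎

## 4 A Model Iteration That Resists All Shifts

Fix shifts $s_1,\dots,s_t\in\mathbb C$. From here on, everything constructed at step $k$ depends only on $s_1,\dots,s_k$. Define the radii
$$\rho_k=\tfrac12e^{(k-t)/\sqrt t},\qquad0\le k\le t.$$
Call step $k$ *inner* if $|s_k|\le\rho_k$, and *outer* otherwise. The radii grow just fast enough that the outer shifts have a limited total effect on earlier rows.

**Lemma 4.1** (Total Effect of Outer Shifts). *For every $i\ge0$ and every outer step $k>i$, we have $|s_k|-\rho_i\ge1/P$. Moreover,*
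$$\prod_{k>i\text{ outer}}\frac{|s_k|+\rho_i}{|s_k|-\rho_i}\le P.$$

*Proof.* We have $\rho_k-\rho_i\ge\rho_0/\sqrt t\ge1/P$. The logarithm of the product is at most
$$\sum_{j\ge1}\log\coth\frac j{2\sqrt t}\le\sqrt t\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}4\sqrt t.\qquad∎$$

The *model* consists of lower triangular matrices $M_k$ and rows $\xi_k$. Let $M_0$ be the $\ell\times\ell$ matrix with $\varepsilon$ on the subdiagonal and zeros elsewhere, and let $\xi_0=e_\ell^*$. At an outer step put
$$M_k=M_{k-1},\qquad\xi_k=\xi_{k-1}(M_k-s_k)^{-1}.$$
At an inner step enlarge the matrix:
$$M_k=\begin{pmatrix}M_{k-1}&0\\\lambda\xi_{k-1}/\|\xi_{k-1}\|&s_k\end{pmatrix},\qquad\xi_k=\big(0,\dots,0,\|\xi_{k-1}\|/\lambda\big).$$
Padding earlier rows with zeros, we have $\xi_i(M_k-s_i)=\xi_{i-1}$ for all $1\le i\le k$. The diagonal part $\Lambda_k$ of $M_k$ has norm at most $\rho_k$.

**Lemma 4.2** (The Model Does Not Decouple). *For each $k\le t$ there is a unitary $W_k$ such that $\xi_k$ is a multiple of the last row of $W_k^*$, the matrix $G_k=W_k^*M_kW_k$ is Hessenberg, and*
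$$\frac\lambda{2P}\le|G_k(j+1,j)|\le2P\varepsilon\quad\text{for all }j,\qquad\|G_k-\Lambda_k\|\le\varepsilon+12kP^2\varepsilon.$$
*In particular, $\|M_k\|\le1$.*

*Proof.* We use induction, starting from $W_0=I$. At an inner step take $W_k=W_{k-1}\oplus1$. This keeps the old entries, creates a subdiagonal entry of modulus $\lambda$, and increases $\|G-\Lambda\|$ by at most $\lambda$.

At an outer step write $G=G_{k-1}$, $\Lambda=\Lambda_{k-1}$ and $s=s_k$. Factor $G-s=QR$ and take $W_k=W_{k-1}Q$. Then $\xi_kW_k=\xi_{k-1}W_{k-1}R^{-1}$ is a multiple of the last coordinate row. Also $G_k=RGR^{-1}$, so the entry $(j+1,j)$ is multiplied by $R_{j+1,j+1}/R_{jj}$.

By Lemma 4.1 and the inductive hypothesis,
$$G-s=(I+\Delta)(\Lambda-s),\qquad\|\Delta\|\le13tP^3\varepsilon\le\frac1{10t}.$$
Since $R_{jj}$ is the distance from column $j$ of $G-s$ to the span of the preceding columns,
$$1-\frac1{10t}\le\frac{R_{jj}}{|\Lambda_{jj}-s|}\le1+\frac1{10t}.$$
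Suppose the entry $(j+1,j)$ was created at step $i\ge0$, with modulus $\varepsilon$ or $\lambda$. Then $|\Lambda_{jj}|,|\Lambda_{j+1,j+1}|\le\rho_i$. By Lemma 4.1, the outer steps so far have changed its modulus, up or down, by a factor of at most $P\big(\frac{10t+1}{10t-1}\big)^t\le2P$. This proves the bounds on the subdiagonal.

Finally, $|Q(j+1,j)|=|G(j+1,j)|/R_{jj}\le\sigma:=4P^2\varepsilon$. Writing $Q$ as a product of Givens rotations shows that $|Q(i,j)|\le\sigma^{j-i}$ for $j>i$, so $Q$ is within $3\sigma$ of its diagonal part. As $\|\Lambda\|\le1/2$, we get $\|Q^*\Lambda Q-\Lambda\|\le3\sigma$. Hence $\|G_k-\Lambda\|\le\|G-\Lambda\|+12P^2\varepsilon$. ∎

We also need $\xi_k$ to decay towards the top of the model. Define
$$\|\xi\|_w=\sum_{i=0}^{\ell-1}2^i|\xi(\ell-i)|+\sum_{j>\ell}|\xi(j)|.$$

**Lemma 4.3** (Decay). *For all $k\le t$, $\|\xi_k\|_w\le2P\|\xi_k\|$.*

*Proof.* Assume this for all earlier steps. Checking one row at a time gives $\|\xi(M_k-\Lambda_k)\|_w\le2\varepsilon\|\xi\|_w$, because $P\lambda\le\varepsilon$.

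Let $i\le k$ be the last inner step, or $0$ if there is none. Then $\xi_i$ is supported on the last coordinate, and
$$\|\xi_k\|_w\le\|\xi_i\|\prod_{j=i+1}^k\frac1{|s_j|-\rho_i-2\varepsilon}.$$
Since $M_k$ is lower triangular, the last entry of $\xi_k$ has modulus at least $\|\xi_i\|\prod_{j=i+1}^k(|s_j|+\rho_i)^{-1}$. By Lemma 4.1, the ratio of these bounds is at most $P(1-2P\varepsilon)^{-t}\le2P$. ∎

## 5 A Matrix Containing Every Model

Split the coordinates into consecutive blocks: a *head* of length $\ell$, then $L\ell+t$ *cells*, then a *tail* of length $\ell$. The tail will play the role of $M_0$, the cells will supply the appended rows, and the head will transmit the errors.

Number the positions within each cell from $-\ell-L$ to $L+\ell$, and call the positions $j\ge-\ell$ *active*. The total order is
$$n=2\ell+(L\ell+t)(2\ell+2L+1)\le7L\ell^2\le b^2P^{71}.$$

Let $B$ be the following lower bidiagonal matrix. Its diagonal vanishes on the head and the tail. On each cell its diagonal is the piecewise linear function $d$ with values $0,2,2,0,0$ at the positions $-\ell-L,-\ell,0,L,L+\ell$. Its subdiagonal is
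$$w_j=B(j+1,j)=\begin{cases}4\sqrt{\min(j/L,1)}&j<\ell,\\1&\ell\le j<n-\ell,\\\varepsilon&n-\ell\le j<n.\end{cases}$$

Call $t$ of the cells *free*, one for each step. Label the others by pairs $(m,i)$ with $1\le m\le L$ and $0\le i<\ell$. For each such pair, let $F$ have the entry $2^{-i}L^{-2}$ in column $n-i$ and in the row at position $m$ of cell $(m,i)$. All other entries of $F$ vanish. Our matrix is
$$H=B+F.$$
It is unreduced Hessenberg and does not depend on the shifts. We have $\|B\|\le4$, $\|F\|_*\le2L^{-3/2}$, and $\|H-s\|\ge4$ for all $s$.

### 5.1 No Decoupling Away from the Bottom

**Lemma 5.1** (Trace Bound). *Suppose a run from $H$ has an orbit through step $k\le t$, and $\sum_i\|r_i\|\le L^{-2}$. Then $|H_k(j+1,j)|\ge L^{-1/2}$ for all $j<n-k$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the first $j$ columns of $U_k$. Subtracting the squared norms of the first $j$ rows of $H_k$ from those of its first $j$ columns gives
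$$|H_k(j+1,j)|^2\ge\operatorname{tr}\Pi(A_k^*A_k-A_kA_k^*).$$
Let $C=B^*B-BB^*$. Since $\|A_k\|\le5$ and $\|A_k-B\|_*\le3L^{-3/2}$, the right side is at least $\operatorname{tr}\Pi C-54L^{-3/2}$. It suffices to show that $\operatorname{tr}\Pi C\ge16/L$.

The matrix $C$ is tridiagonal. With $w_0=w_n=0$, its diagonal entries are $w_i^2-w_{i-1}^2\le16/L$. Its off-diagonal entries $w_i(B_{i+1,i+1}-B_{ii})$ have modulus at most $2/L$. Hence $C\preceq(20/L)I$.

By Lemma 2.2(b), $\Pi\preceq\Pi'$, where $\Pi'$ projects onto the first $j+k$ coordinates. If $j+k\le L$, then $\operatorname{tr}\Pi C=16j/L$, because the leading $L\times L$ block of $C$ is $(16/L)I$. Otherwise, as $\Pi'-\Pi$ is a projection of rank $k$,
$$\operatorname{tr}\Pi C\ge\operatorname{tr}\Pi'C-\frac{20k}L=w_{j+k}^2-\frac{20k}L\ge\frac{P^2-20t}L\ge\frac{16}L.\qquad∎$$

### 5.2 Embedding the Model

Let $\mathcal Y$ be the space of rows supported on the active positions and the tail. Give it the weighted $\ell^1$ norm $\|\cdot\|_w$ in which position $j$ of a cell has weight $(5/4)^{\operatorname{dist}(j,[0,L])}$ and the tail coordinate $n-i$ has weight $2^i$.

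**Lemma 5.2** (Approximate Solutions). *Let $|s|\le1/2$.*

- *(a) Each free cell supports a unit row $\phi\in\mathcal Y$ with $\|\phi\|_w\le2L$ and $\|\phi(H-s)\|\le2L\zeta$.*
- *(b) For every $x\in\mathcal Y$ there is $y\in\mathcal Y$ with $\|y\|_w\le5L^3\|x\|_w$ and $\|y(H-s)-x\|\le6L^3\zeta\|x\|_w$.*

*Proof.* Let $y$ be supported on active positions. Within a cell, the equation $y(H-s)=x$ reads
$$y(j+1)+(d(j)-s)y(j)=x(j),\qquad-\ell\le j<L+\ell.\tag4$$
Suppose (4) holds in every cell. Then, outside the tail, $y(H-s)-x$ is supported on the positions $-\ell-1$ and $L+\ell$, where it equals $y(-\ell)$ and $-sy(L+\ell)-x(L+\ell)$. So this part has norm at most
$$\zeta(\|y\|_w+\|x\|_w).\tag5$$

The function $d\mapsto|d-s|$ is convex, at most $1/2$ at $0$, and at least $3/2$ at $2$. Hence there is $m\in\{1,\dots,L\}$ such that $|d(j)-s|\ge1$ for active $j<m$ and $|d(j)-s|<1$ for $j\ge m$.

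Run the homogeneous recurrence in the direction away from $m$. The weighted moduli do not increase inside $[0,L]$, and each step beyond $[0,L]$ multiplies them by at most $5/6$. In particular, the homogeneous solution $\psi$ with $\psi(m)=1$ has $\|\psi\|_w\le L+11\le2L$. Normalizing it in a free cell gives (a), by (5).

For (b), first solve (4) with a unit source at $j_0$. If $j_0\ge m$, start from $y(j_0+1)=1$ and recurse forwards. If $j_0<m$, start from $y(j_0)=1/(d(j_0)-s)$ and recurse backwards. Set all other entries to zero. The weighted norm of this solution is at most $\frac54(L+6)\le2L$ times the weight of $j_0$. By superposition, some $y'$ solves (4) in every cell and has $\|y'\|_w\le2L\|x\|_w$.

It remains to match the tail. Since $\|y'F\|_w\le L^{-2}\|y'\|_w$, the tail part $z$ of $x-y'F$ has $\|z\|_w\le2\|x\|_w$. For each $i$, add to $y'$ the multiple $2^iL^2z(n-i)\psi$ in cell $(m,i)$. The resulting $y$ still satisfies (4), matches the tail exactly, and has $\|y\|_w\le(2L+4L^3)\|x\|_w$. Now (5) gives (b). ∎

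**Lemma 5.3** (Embedding). *There is a linear map $\xi\mapsto\xi J$ from the model into $\mathcal Y$, which acquires one row at each inner step, such that*
$$\tfrac34\|\xi\|\le\|\xi J\|\le\tfrac54\|\xi\|.$$
*The rows $g_k=\xi_kJ$ satisfy $g_0=e_n^*$ and $\|g_k(H-s_k)-g_{k-1}\|\le\eta\|\xi_k\|$.*

*Proof.* Send the coordinate $\ell-i$ of $M_0$ to the tail coordinate $n-i$. We maintain the bound $\|\xi J\|_w\le3L\|\xi\|_w$.

At an inner step $k$, let $x=\xi_{k-1}J/\|\xi_{k-1}\|$. By Lemma 4.3, $\|x\|_w\le6PL$. Apply Lemma 5.2 with $s=s_k$ to get $y$, and to get $\phi$ in the $k$th free cell. Let the new row of $J$ be $v=\phi+\lambda y$. Then
$$\|\lambda y\|_w\le\frac{30P}L\le\frac1{4t},\qquad\|v\|_w\le3L,\qquad\|v(H-s_k)-\lambda x\|\le3L\zeta.$$
The tail coordinate rows and the rows $\phi$ are orthonormal, and the corrections $\lambda y$ have total norm at most $1/4$. This gives the bounds on $\|\xi J\|$.

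The last displayed inequality bounds each appended row of $JH-M_kJ$. Among the first $\ell$ rows of that matrix only the first is nonzero. It has norm $\varepsilon$, and its coordinate has weight $2^{\ell-1}$. Therefore, by Lemma 4.3 and (2),
$$\|g_k(H-s_k)-g_{k-1}\|=\|\xi_k(JH-M_kJ)\|\le3L\zeta\|\xi_k\|_w\le\eta\|\xi_k\|.\qquad∎$$

## 6 The Lower Bound for Arbitrary Shifts

### 6.1 Choosing the Errors

We now correct the approximate orbit $(g_k)$ to an exact one. Call the shifts *regular* if
$$|s_k|\le11/u\quad\text{and}\quad|s_k-s_i|\ge\frac u{2t}\quad\text{for }i\ne k.$$
For regular shifts, Lemma 4.2 gives
$$\|\xi_{k-1}\|\le(12/u)\|\xi_k\|.\tag6$$

Each step falls into one of two cases. Either the resolvent is small enough that the exact step stays close to $g_k$, or the head supports an approximate left null vector $a$. In the second case, adding a tiny multiple of $a$ allows an error in the first row to cancel the whole residual. Put
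$$z_k=\Gamma^{-4(t+1-k)},\qquad\beta_k=\Gamma^{6t(k-1)+1}\eta\|\xi_k\|.$$

> **Resist**
>
> **Input:** A run and its orbit through step $k-1$, and a shift $s=s_k$
> **Requires:** $s_1,\dots,s_k$ are regular
> **Output:** An error row $r_k$ and a row $x_k$
> **Ensures:** $x_k(A_k-s)=x_{k-1}$, $\ \sum_{i\le k}\|r_i\|\le\Gamma^2z_k$, and $\|x_k-g_k\|\le\Gamma^{6tk}\eta\|\xi_k\|$
>
> 1. $h\leftarrow g_k(A_{k-1}-s)-x_{k-1}$.
> 2. **If** $(|s|/4)^\ell>z_k$, set $r_k\leftarrow0$ and $x_k\leftarrow g_k-h(A_{k-1}-s)^{-1}$.
> 3. **Else** let $a$ be the row supported on the head with $a(1)=1$ and $a(j+1)=s\,a(j)/w_j$ for $j<\ell$. With $\gamma=\beta_k/z_k$, set
> $$x_k\leftarrow g_k+\gamma a,\qquad r_k\leftarrow-\frac{h+\gamma a(A_{k-1}-s)}{\gamma\,af_{k-1}}.$$

**Lemma 6.1** (Guarantees for Resist). *For every $k\le t$, Resist is well defined and satisfies its guarantees. In particular, $\sum_i\|r_i\|\le\Gamma^{-2}$ and $\|x_k-g_k\|\le\Gamma^{-3t}\|\xi_k\|$.*

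*Proof.* We use induction on $k$, so that $\|A_i-H\|\le z_k/\Gamma^2$ for all $i<k$. By Lemma 2.2(b), $f_0,\dots,f_{k-1}$ are supported on the head, where $g_k$ vanishes. Thus $g_kA_{k-1}=g_kH$ and $g_kf_{k-1}=0$. Lemma 5.3 and (6) give
$$\|h\|\le\eta\|\xi_k\|+\Gamma^{6t(k-1)}\eta\|\xi_{k-1}\|\le\beta_k.$$

*Line 2.* Here $|s|>3.6$ by (2). The matrix $H$ is block lower triangular with respect to the head and the remaining coordinates, and its off-diagonal block has norm $1$. The head block is nilpotent of norm at most $4$, so a finite Neumann series bounds its resolvent by $\ell/(4z_k)$. The other diagonal block has norm at most $3.1$, so its resolvent has norm at most $2$. Hence
$$\|(H-s)^{-1}\|\le\ell/z_k,\qquad\|(A_{k-1}-s)^{-1}\|\le2\ell/z_k\le\Gamma/z_k.$$
The orbit equation holds by the definition of $h$, and $\|x_k-g_k\|\le\Gamma\beta_k/z_k$.

*Line 3.* Here $|s|\le4$. Since $\sqrt{L^L/L!}\le e^{L/2}$, we have $|a(j)|\le e^{L/2}(|s|/4)^{j-1}$. Also $a(H-s)=-s\,a(\ell)e_\ell^*$. By (2),
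$$\|a\|\le\Gamma/2,\qquad\|a(A_i-s)\|\le\Gamma z_k\quad(i<k).$$
We need a lower bound on $|af_{k-1}|$. For $1\le i<k$, Lemma 2.2(b) and the bound $\|A_i-s_i\|\le9+|s-s_i|$ give
$$(9+|s-s_i|)\,|af_i|\ge|s-s_i|\,|af_{i-1}|-\Gamma z_k.$$
By regularity, $|af_i|\ge\frac u{19t}|af_{i-1}|-\Gamma^{-3}$. Starting from $af_0=1$ and using (2), we obtain
$$|af_{k-1}|\ge\Big(\frac u{19t}\Big)^t-t\Gamma^{-3}\ge\frac4\Gamma.$$
Since $x_kf_{k-1}=\gamma\,af_{k-1}$, the choice of $r_k$ gives the orbit equation. Moreover,
$$\|r_k\|\le(z_k+\Gamma z_k)\Gamma/4\le\Gamma^2z_k/2,\qquad\|x_k-g_k\|\le\Gamma\beta_k/z_k.$$

In both cases $\sum_{i\le k}\|r_i\|\le\Gamma^2z_k$. Finally, $z_k\ge\Gamma^{-4t}$ and $4t+2\le6t$ give $\Gamma\beta_k/z_k\le\Gamma^{6tk}\eta\|\xi_k\|$. ∎

**Lemma 6.2** (No Decoupling at the Bottom). *In the run produced by Resist, the bottom $k$ subdiagonal entries of $H_k$ have modulus at least $\lambda/(6P)$.*

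*Proof.* For $0\le j\le k$, let $D_j$ be the distance from $x_{k-j}$ to $\operatorname{span}(x_{k-j+1},\dots,x_k)$. Let $D_j'$ be the corresponding distance for the $\xi_i$. Lemmas 2.1 and 4.2 give $D_j'/D_{j-1}'\ge\lambda/(2P)$. With (6) and (2), this yields
$$D_j'\ge\Big(\frac{u\lambda}{24P}\Big)^j\|\xi_{k-j}\|\ge\frac{\|\xi_{k-j}\|}\Gamma.$$

Let $\xi=\sum_{i=0}^kc_i\xi_i$. Then $|c_0|\|\xi_0\|\le\Gamma\|\xi\|$. Removing the terms one at a time gives
$$\sum_i|c_i|\|\xi_i\|\le(1+\Gamma)^{k+1}\|\xi\|.$$
By Lemma 6.1, $\|\sum_ic_ix_i-\xi J\|\le\|\xi\|/4$. By Lemma 5.3, the norm of $\sum_ic_ix_i$ therefore lies between $\frac12\|\xi\|$ and $\frac32\|\xi\|$.

It follows that $\frac12\le D_j/D_j'\le\frac32$, and so $D_j/D_{j-1}\ge\lambda/(6P)$. By Lemmas 2.1 and 2.2, these ratios are the moduli of the bottom $k$ subdiagonal entries of $H_k$. ∎

### 6.2 The Full Construction

*Proof of Theorem 1.4.* Let $t$ be the largest integer with $P^{72}\le1/\delta$. For small $\delta$ we have $t\ge c\log^2(1/\delta)$, and the matrix $H$ of Section 5 has order at most $b^2/\delta$.

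We answer up to $t$ requested shifts in turn. Let $X$ be the current iterate and $s$ the request. By Lemma 6.1, $\|X\|\le5$ and $\|X-s\|\ge3$.

If $|s|>10/u$, return $X$ and leave the run unchanged. Taking $Q=I$ and $R$ the upper triangular part of $X-s$ verifies (1), because $5\le u\|X-s\|$.

Otherwise, suppose the run has used $k-1<t$ shifts. Each of them is at distance less than $u/(2t)$ from at most one of the $t$ points $s+ju/t$, $0\le j<t$. So one of these points, $s_k$, keeps the sequence regular. Apply Resist with this shift and return $H_k$. The two errors in (1) are at most $\Gamma^{-2}$ and $\Gamma^{-2}+u$, and both are below $u\|X-s\|$.

By Lemmas 5.1 and 6.2, every subdiagonal entry of $H$ and of every returned matrix has modulus at least
$$\frac\lambda{6P}=\frac{P^{-71}}6>5P^{-72}\ge5\delta.$$
All these matrices have norm at most $5$, so none is $\delta$-decoupled. Lemma 2.3, with $\mathcal S=\mathbb C$, turns these answers into a $2^{-b}$-stable QR step. ∎

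## References

[BGS21] J. Banks, J. Garza-Vargas and N. Srivastava. Global convergence of Hessenberg shifted QR I: Exact arithmetic. arXiv:2111.07976.

[BGS22] J. Banks, J. Garza-Vargas and N. Srivastava. Global convergence of Hessenberg shifted QR II: Numerical stability. arXiv:2205.06810.

[BS73] C. A. Berger and B. I. Shaw. Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. Amer. Math. Soc.* 79, 1973.

[BS90] S. Batterson and J. Smillie. Rayleigh quotient iteration for nonsymmetric matrices. *Math. Comp.* 55, 1990.

[Col26a] M. J. Colbrook. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923.

[Col26b] M. J. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614.

[Day96] D. Day. How the QR algorithm fails to converge and how to fix it. Technical report, Sandia National Laboratories, 1996.

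[DH04] D. M. Day and A. D. Hwang. Neutrally stable fixed points of the QR algorithm. *Int. J. Numer. Anal. Model.* 1, 2004.

[LST13] R. S. Leite, N. C. Saldanha and C. Tomei. Dynamics of the symmetric eigenvalue problem with shift strategies. arXiv:1108.6030.

[MV18] N. Mastronardi and P. Van Dooren. The QR steps with perfect shifts. *SIAM J. Matrix Anal. Appl.* 39, 2018.

[New64] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[PL93] B. N. Parlett and J. Le. Forward instability of tridiagonal QR. *SIAM J. Matrix Anal. Appl.* 14, 1993.

[TC04] L. N. Trefethen and S. J. Chapman. Wave packet pseudomodes of twisted Toeplitz matrices. *Comm. Pure Appl. Math.* 57, 2004.

[Wat95] D. S. Watkins. Forward stability and transmission of shifts in the QR algorithm. *SIAM J. Matrix Anal. Appl.* 16, 1995.
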